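# Efficient continuous chain-ladder with dependent claims and multiple payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bischofberger, Hiabu and Isakson (2019) state central limit theorems for chain-ladder development factors and their kernel versions as the number of claims grows and the aggregation level shrinks. Their claims are independent and are settled by one payment. We prove such theorems for weakly dependent claims with any number of dependent payments, and we correct the limiting variance. We show that a second moment is necessary and obtain stable limits for heavy tails. Even in the original model, chain-ladder is inefficient whenever the mean or the variance of a payment depends on the accident date. We construct an estimator with the same leading bias and a smaller variance. For independent claims we prove that it attains the local asymptotic minimax bound, including the constant.

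## 1 Introduction

A run-off triangle records an insurer's payments by accident period and development period. The chain-ladder method extrapolates it with development factors, which are ratios of consecutive cumulative column totals. Models for the aggregated cells, such as those of Mack (1993) and Renshaw and Verrall (1998), keep the grid fixed. Martínez-Miranda et al. (2013), Hiabu et al. (2016) and Hiabu (2017) start instead from claim counts in continuous time. There a development factor becomes a histogram estimate of a hazard in reversed time.

Bischofberger, Hiabu and Isakson (2019), henceforth BHI, carried this approach over to paid amounts. Their Propositions 3.1, 4.1 and 4.2 state that a histogram, a local constant and a local linear estimator are asymptotically normal. They assume independent claims, one payment per claim, and a bandwidth with $n^{1/4}h\to\infty$. They leave open the extension to weakly dependent claims and to several payments with a Markov structure. Pittarello et al. (2023) also assume independent payments and conjecture that weak dependence suffices.

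Later limit theorems concern other regimes. Engler and Lindskog (2023) let the exposure grow on a fixed grid, with one payment per claim. Bladt and Christiansen (2026) obtain root-$n$ limits for cumulative sojourn payments of independent policies. In biostatistics, Wang et al. (2001) and Wang and Chiang (2002) use closely related product-limit and kernel estimators for unmarked, conditionally Poisson events of independent subjects.

This paper makes three contributions.

1. We remove both the independence and the single-payment assumption, and need no Markov structure. For development factors, including those computed from a calendar-period triangle, the only bandwidth conditions are $h\to0$ and $nh\to\infty$.
2. We determine the role of the claim size distribution. The variance stated by BHI omits the dispersion of the payments, and their first-moment assumption is not sufficient for a normal limit at rate $(nh)^{1/2}$.
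3. We find the smallest achievable variance and attain it with an explicit estimator. This improves on all three estimators of BHI in their own model.

Several ideas are borrowed. Weighted development factors appear in Mack (1999), and generalised least squares for several triangles on a fixed grid in Pröhl and Schmidt (2005) and Schmidt (2006). Nonparametric estimation of optimal weights goes back to Carroll (1982). Our treatment of dependence is a form of the Lindeberg method of Rio (1995); see also Bardet et al. (2008) and Neumann (2013).

Section 2 sets up the model. Sections 3 and 4 treat development factors and local polynomial estimators. Section 5 contains the efficient estimator and the lower bound. The proofs are collected in the appendix.

## 2 Mathematical framework

Time is scaled so that today is $1$. Claims $i=1,\dots,n$ have fixed accident dates $u_i\in[0,\mathcal U]$, where $\mathcal U\le1$. Claim $i$ has so far produced finitely many payments, possibly none, with delays $T_{ik}\in[0,1-u_i]$ and marks $Z_{ik}\in[0,\infty)^d$. The first coordinate of a mark is the amount paid. Further coordinates are optional. For example, a coordinate equal to one counts the payments. We write
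$$X_i=\sum_kZ_{ik}\delta_{T_{ik}}$$
for the payment stream and $X_i^1$ for its first coordinate.

Fix $0<t_0<t<t_1<1$ and put $\bar u(s)=\min(\mathcal U,1-s)$. We estimate at the delay $t$. Claims with $u_i>\bar u(t_0)$ play no role, and no assumption is made on their streams. Dates and streams may depend on $n$, but the functions and constants in the assumptions do not. The letters $c,C$ denote positive constants.

**[A1]** The empirical distribution of the $u_i$ converges weakly to some $G$. For large $n$, every subinterval of $[0,\bar u(t_0)]$ of length $x\ge n^{-2/3}$ contains between $cnx$ and $Cnx$ accident dates.

**[A2]** There is a continuous, positive definite matrix function $V$ such that
$$E\sum_kZ_{ik}Z_{ik}^\top\delta_{T_{ik}}(ds)=V(s,u_i)\,ds\quad\text{on }[0,1-u_i].$$
For every interval $I$,
$$E\sum_k1\{T_{ik}\in I\}\le C|I|,\qquad E\sum_k|Z_{ik}|^21\{|Z_{ik}|>\tau,\ T_{ik}\in I\}\le\eta(\tau)|I|,$$
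where $\eta(\tau)\to0$ as $\tau\to\infty$.

**[A3]** For all $i,j$, including $i=j$, and every interval $I$,
$$E\sum_{k,l:\,(i,k)\ne(j,l)}|Z_{ik}||Z_{jl}|\,1\{T_{ik},T_{jl}\in I\}\le|I|\,\omega(|I|),$$
where $\omega$ is bounded and $\omega(x)\to0$ as $x\to0$.

**[A4]** Distinct claims have a symmetric distance $\operatorname{dist}(i,j)\in\{1,2,\dots,\infty\}$. At most $\nu(r)$ claims lie at distance $r<\infty$ from any given claim. The maximal correlation between $X_j$ and $(X_i:i<j,\ \operatorname{dist}(i,j)\ge r)$ is at most $\rho(r)$. Here $\rho(\infty)=0$ and $\sum_r\nu(r)\rho(r)<\infty$.

**[CLM]** $EX_i(ds)=D(u_i)\mathbf f(s)\,ds$ on $[0,1-u_i]$. The matrix $D$ is diagonal with positive continuous entries, and $\mathbf f=(f_1,\dots,f_d)^\top$ consists of positive continuous probability densities on $[0,1]$.

Assumption [A3] says that different payments rarely have nearly the same delay. It is the only restriction on the dependence within a claim. Simultaneous payments on one claim count as one payment. Assumption [A4] covers independent claims, $\rho$-mixing sequences with summable coefficients, and dependency graphs of bounded degree, such as those created by shared policyholders or accidents.

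Let $F_a$ be the distribution function of $f_a$, and write $f=f_1$, $F=F_1$, $m=D_{11}$. Then $f$ is the cost-weighted density of BHI, and $\alpha=f/F$ is their reversed hazard written in forward time. Integrals with respect to $G$ run over $[0,\bar u(t)]$. We define
$$\bar m=\int m\,dG,\qquad v=\frac{\int V_{11}(t,u)\,G(du)}{\bar m^2},$$
$$\mathcal I=\int D(u)V(t,u)^{-1}D(u)\,G(du),\qquad v_*=(\mathcal I^{-1})_{11}.$$
The constant $v$ will govern chain-ladder, and $v_*$ the efficient estimator.

We call the setting of BHI the *single-payment model*. In it, $(T,U,Z)$ has a continuous density and $Z\ge0$. The variables $T$ and $U$ are independent, with positive continuous densities $f_T$ on $[0,1]$ and $f_U$ on $[0,\mathcal U]$. Moreover $E[Z\mid T,U]=m_1(T)m_2(U)$, where we take $m_1,m_2$ positive and continuous with $Em_1(T)=1$. One observes $n$ independent copies of $(T,U,Z)$ conditioned on $T+U\le1$. The second-moment condition for this model is as follows.

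**[V]** $\operatorname{Var}(Z\mid T=s,U=u)$ is positive and continuous, and $E[Z^21\{Z>\tau\}\mid T=s,U=u]\to0$ uniformly as $\tau\to\infty$.

**Proposition 2.1.**

(i) *We have $v_*\le v$. Equality holds if and only if the first column of $D(u)^{-1}V(t,u)$ is constant on $[0,\bar u(t)]$.*

(ii) *In the single-payment model with [V] and marks $(Z,1)^\top$, Assumptions [A1]–[A4] and [CLM] hold almost surely given the accident dates, with $f=m_1f_T$. Moreover,*
$$v=\frac{f(t)^2}{q}\,\frac{\langle m_2^2(1+\kappa^2)\rangle}{\langle m_2\rangle^2},\qquad v_*=\frac{f(t)^2}{q}\Big(1+\frac1{\langle\kappa^{-2}\rangle}\Big).\tag{1}$$
*Here $q$ is the density of the observed delays at $t$, $\kappa$ is the coefficient of variation of $Z$ given $T=t$ and $U$, and $\langle\cdot\rangle$ averages over $U$ given $U\le1-t$. Equality $v_*=v$ holds if and only if the mean and the variance of $Z$ given $T=t,U=u$ are both constant in $u\in[0,\bar u(t)]$.*

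**Proof.** See Appendix A.1.

**Remark 1** (Exposure and common shocks). A claim without payments contributes to none of our estimators, so $n$ need not be known. The accident dates and the functions $D,V,G$ may also be random, for instance through shocks shared by a whole accident period. If the assumptions hold conditionally, so do the results.

**Remark 2** (Scope). Our results are pointwise in the delay. They do not cover calendar effects shared by the whole portfolio, or the distribution of the total reserve.

## 3 Chain-ladder development factors

Put
$$N=\sum_iX_i^1,\qquad Y(s)=\sum_{u_i\le1-s}X_i^1[0,s],\qquad y(s)=EY(s)=F(s)\sum_{u_i\le1-s}m(u_i).$$
For $s\ge t_0$, Assumption [CLM] gives $EN(ds)=\alpha(s)y(s)\,ds$. This identity takes the place of the martingale structure in BHI.

Let $I$ be a bin of length $h$ containing $t$. The histogram estimator of BHI and its centring are
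$$\hat\alpha=\frac{N(I)}{\int_IY(s)\,ds},\qquad\bar\alpha=\frac{\int_I\alpha(s)y(s)\,ds}{\int_Iy(s)\,ds},$$
with $0/0=0$.

We also treat development factors directly. Give each claim a nonrandom interval $I_i\subset[t-2h,t+2h]$ of length $h$, and let
$$\hat\lambda=1+\frac{\sum_iX_i^1(I_i)}{\sum_iX_i^1[0,\inf I_i)}.$$
Both sums run over the claims with $I_i\subset[0,1-u_i]$. Define $\bar\lambda$ by replacing both sums with their expectations. For $I_i=(t,t+h]$ we get $\bar\lambda=F(t+h)/F(t)$. The usual triangle, aggregated by accident period and calendar period, corresponds to
$$I_i=[lh,(l+1)h)-(u_i\bmod h),\qquad l=\lfloor t/h\rfloor.$$

**[S]** $h\to0$ and $nh\to\infty$.

**Proposition 3.1.** *Under [A1]–[A4], [CLM] and [S], both*
$$(nh)^{1/2}(\hat\alpha-\bar\alpha)\qquad\text{and}\qquad(n/h)^{1/2}(\hat\lambda-\bar\lambda)$$
*converge in distribution to $\mathcal N\{0,v/F(t)^2\}$. Both $\bar\alpha$ and $(\bar\lambda-1)/h$ converge to $\alpha(t)$.*

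**Proof.** See Appendix A.4.

The dependence within and between claims thus leaves no trace in the limit. The variance differs from that in the arXiv version of BHI. If $Z$ is multiplied by an independent factor with mean one, their expression does not change, whereas (1) shows that $v$ is multiplied by the second moment of that factor. One source of the difference is that their predictable variation contains $E[Z\mid\cdot\,]^2$ in place of $E[Z^2\mid\cdot\,]$.

Neither the condition $nh\to\infty$ nor a second moment can be dropped.

**Proposition 3.2.** *Consider the single-payment model without [V], and let $h\to0$. Suppose that $(nh)^{1/2}(\hat\alpha-c_n)$ has a nondegenerate normal limit for some constants $c_n$. Then $nh\to\infty$ and $E[Z^2\mid T=t,\ U\le1-t]<\infty$.*

**Proof.** See Appendix A.5.

For infinite variance we replace [A2] and [A3] by a tail condition with index $1<\gamma<2$.

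**[H]** For all $i\ne j$, all intervals $I$ and all $z>0$,
$$P\{X_i^1(I)>z\}\le C|I|z^{-\gamma},\qquad P\{X_i^1(I)>z,\ X_j^1(I)>0\}\le|I|\omega(|I|)z^{-\gamma},$$
with $\omega$ as in [A3]. For a positive continuous function $\beta$, we have $z^\gamma P\{X_i^1(I)>z\}/|I|-\beta(u_i)\to0$ uniformly as $z\to\infty$ and $I\subset[0,1-u_i]$ shrinks to $t$.

This holds in the single-payment model if $Z$ equals $m_1(T)m_2(U)$ times an independent variable with a Pareto tail of index $\gamma$.

**Proposition 3.3.** *Under [A1], [A4], [CLM], [H] and [S],*
$$(nh)^{1-1/\gamma}F(t)\,\bar m\,(\hat\alpha-\bar\alpha)$$
*converges in distribution to the $\gamma$-stable law with characteristic function*
$$x\mapsto\exp\Big\{\int\beta\,dG\int_0^\infty\mathrm ix(e^{\mathrm ixz}-1)z^{-\gamma}dz\Big\}.$$

**Proof.** See Appendix A.6.

## 4 Local polynomial density estimation

Let $K$ be a bounded symmetric probability density on $[-1,1]$. Write $K_h(x)=K(x/h)/h$, $R(K)=\int K^2$ and $\mu_2(K)=\int x^2K(x)\,dx$. The cost-weighted product-limit estimator is
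$$\hat F(s)=\prod_{r\ge s}\Big(1-\frac{N\{r\}}{Y(r)}\Big).$$
Let $\pi_s=1$ for $p=0$ and $\pi_s=(1,(s-t)/h)^\top$ for $p=1$, and set
$$\hat\Omega=\int\pi_s\pi_s^\top K_h(s-t)Y(s)\,ds,\qquad\hat b=\int\pi_sK_h(s-t)\hat F(s)\,N(ds).$$
The local constant and local linear estimators of BHI are $\hat f^{(p)}=(\hat\Omega^{-1}\hat b)_1$. We centre them at $\bar f^{(p)}=(\Omega^{-1}b)_1$, where $\Omega=E\hat\Omega$ and $b=\int\pi_sK_h(s-t)f(s)y(s)\,ds$.

**Proposition 4.1.** *Assume [A1]–[A4], [CLM], [S] and $h\log^6n\to0$. For $p=0,1$,*
$$(nh)^{1/2}\{\hat f^{(p)}-\bar f^{(p)}\}\to\mathcal N\{0,R(K)v\}$$
*in distribution. If $f$ is twice continuously differentiable near $t$, then*
$$\bar f^{(1)}=f(t)+\tfrac12h^2\mu_2(K)f''(t)+o(h^2).\tag{2}$$

**Proof.** See Appendix A.4.

The logarithmic condition holds whenever $h$ decays like a power of $n$. It is used to control $\hat F$, which involves the corner of the triangle where the exposure vanishes.

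## 5 Efficient estimation

### 5.1 A reweighted estimator

From now on $K$ is any bounded measurable function that vanishes outside $[-1,1]$ and has $R(K)>0$. With $\Phi=\operatorname{diag}\{F_1(t),\dots,F_d(t)\}$, define
$$\theta=\Phi^{-1}\int K_h(s-t)\mathbf f(s)\,ds.$$
If $K=1_{(0,1]}$, then $1+h\theta_1$ is the true development factor $F(t+h)/F(t)$. If $K$ is as in Section 4, then $F(t)\theta_1$ has the same expansion (2) as the centring of the local linear estimator.

Divide $[0,\bar u(t+h)]$ into $J$ intervals of equal length. Let $\mathcal B_j$ be the set of claims with accident date in the $j$th interval. With $x_i=X_i(t,t+h]$ and a threshold $\tau$, put
$$A_j=\operatorname{diag}\Big(\sum_{i\in\mathcal B_j}X_i[0,t]\Big),\qquad S_j=\sum_{i\in\mathcal B_j}\int K_h(s-t)X_i(ds),$$
$$M_j=h^{-1}\sum_{i\in\mathcal B_j}x_ix_i^\top1\{|x_i|\le\tau\}.$$
Our estimators are
$$\hat\theta=\hat H^{-1}\sum_jA_jM_j^{-1}S_j,\qquad\hat H=\sum_jA_jM_j^{-1}A_j,\qquad\hat f_*=\hat F(t)\hat\theta_1.$$
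We set $\hat\theta=0$ if one of the inverses does not exist.

**Proposition 5.1.** *Assume [A1]–[A4], [CLM] and [S]. Let $J\to\infty$ and $\tau\to\infty$ with $J\tau=o\{(nh)^{1/2}\}$. Then*
$$(nh)^{1/2}(\hat\theta_1-\theta_1)\to\mathcal N\{0,R(K)v_*/F(t)^2\}\tag{3}$$
*in distribution, and $n(\hat H^{-1})_{11}\to v_*/F(t)^2$ in probability. If also $h\log^6n\to0$, then*
$$(nh)^{1/2}\Big\{\hat f_*-\int K_h(s-t)f(s)\,ds\Big\}\to\mathcal N\{0,R(K)v_*\}$$
*in distribution.*

**Proof.** See Appendix A.7.

Thus $v$ is replaced by $v_*$ with no further assumption on the data and no sample splitting. A valid standard error for $\hat\theta_1$ is $\{R(K)(\hat H^{-1})_{11}/h\}^{1/2}$. It involves neither $n$ nor the dependence structure.

As an illustration, consider the single-payment model with uniform $U$ and constant $\kappa$. Suppose the mean claim size grows exponentially, by a factor $e^{2x}$ over $[0,\bar u(t)]$. Then (1) gives $v/v_*=x\coth x$. This is about $1.1$ when claim sizes triple, and it is unbounded in $x$.

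### 5.2 A matching lower bound

The lower bound concerns independent claims. For general streams it needs a nondegeneracy condition. Write $X_i\phi=\int\phi^\top dX_i$ and $\|X_i\|=\sum_k|Z_{ik}|$.

**[A5]** The claims are independent. The measures $E\sum_{k\ne l}|Z_{ik}||Z_{il}|\delta_{(T_{ik},T_{il})}$ have densities bounded by $C$. For all $\phi\in L^2([0,1-u_i];\mathbb R^d)$,
$$\operatorname{Var}(X_i\phi)\ge c\|\phi\|_2^2,\qquad E[(X_i\phi)^21\{\|X_i\|>\Lambda\}]\le\eta(\Lambda)\|\phi\|_2^2,$$
where $\eta(\Lambda)\to0$ as $\Lambda\to\infty$.

The last inequality is automatic under a policy limit on $\|X_i\|$. For $d=1$, the variance bound holds if the payments carry independent, identically distributed, nondegenerate factors that are independent of the rest of the stream.

We define neighbourhoods $\mathcal P_n(B)$ of the true law in two cases.

(a) Assumptions [A1]–[A3], [A5] and [CLM] hold. Under each $Q\in\mathcal P_n(B)$ the claims are independent and have the same accident dates. The mean density of each coordinate still factorises into a function of $u_i$ and a function of $s$. The likelihood ratio of each claim lies within $B(nh)^{-1/2}$ of one.

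(b) The single-payment model and [V] hold, and the marks are $(Z,1)^\top$. The set $\mathcal P_n(B)$ consists of the single-payment models in which the likelihood ratio of $(T,U,Z)$ lies within $B(nh)^{-1/2}$ of one.

In both cases $\theta(Q)$ is the coordinatewise ratio of $E_Q\int K_h(s-t)X_i(ds)$ and $E_QX_i[0,t]$, given any accident date $u_i\le\bar u(t+h)$.

**Proposition 5.2.** *Assume [S] and either (a) or (b). Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Let $\ell_*$ be its expectation under the normal law in (3). Every sequence of estimators $\tilde\theta$ satisfies*
$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{Q\in\mathcal P_n(B)}E_Q\,\ell\big[(nh)^{1/2}\{\tilde\theta-\theta_1(Q)\}\big]\ge\ell_*.$$
*For the estimator $\hat\theta_1$ of Proposition 5.1, the supremum converges to $\ell_*$ for every $B$.*

**Proof.** See Appendix A.8.

The competitors $\tilde\theta$ may use the complete observed history of every claim. Under these assumptions, individual claim modelling therefore cannot improve on $\hat\theta_1$ to first order. The bound is for the development factor, or kernel average, at the given bandwidth. It makes no statement about the choice of $K$ or $h$.

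## Appendix A: Proofs

By [A1], the claims with $|u_i-(1-t)|\le Ch$ number $o(n)$. Averages of continuous functions of $u_i$ over $u_i\le1-t+O(h)$ therefore converge to the corresponding $G$-integrals. In particular, $y(s)/n\to F(t)\bar m$ uniformly for $|s-t|\le Ch$.

### A.1 Proof of Proposition 2.1

Let $e_1$ be the first unit vector and $a=\mathcal I^{-1}e_1$, so that $a_1=a^\top\mathcal Ia=v_*$. By the Cauchy–Schwarz inequality,
$$v_*\bar m=\int(V^{1/2}e_1)^\top V^{-1/2}Da\,dG\le\Big(\int V_{11}\,dG\Big)^{1/2}v_*^{1/2}.$$
This is $v_*\le v$. Equality holds exactly when $D^{-1}Ve_1$ is a constant multiple of $a$. Conversely, if $D^{-1}Ve_1$ equals any constant vector $w$, then $\mathcal Iw=\bar me_1$, so $w$ is a multiple of $a$. This proves (i).

For (ii), put $p_0=P(T+U\le1)$. The observed accident dates have density $f_U(u)F_T(1-u)/p_0$, which is bounded away from zero and infinity on $[0,\bar u(t_0)]$. Bernstein's inequality on cells of length about $n^{-2/3}/3$, the Borel–Cantelli lemma and the Glivenko–Cantelli theorem give [A1].

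Given the dates, the claims are independent. Assumptions [CLM] and [A2] hold with $\mathbf f=(m_1f_T,f_T)^\top$ and
$$D(u)=\frac{\operatorname{diag}\{m_2(u),1\}}{F_T(1-u)},\qquad V(s,u)=\frac{f_T(s)}{F_T(1-u)}\begin{pmatrix}\mu^2(1+\kappa^2)&\mu\\ \mu&1\end{pmatrix}.$$
Here $\mu$ and $\kappa$ are the conditional mean and coefficient of variation at $(s,u)$. Assumption [A3] holds with $\omega(x)=C\min(x,1)$.

The formula for $v$ and the equality criterion follow by substitution, using $q=f_T(t)P(U\le1-t)/p_0$. For $w=(f(t)x,f_T(t)z)^\top$ one finds
$$w^\top\mathcal Iw=q\{z^2+\langle\kappa^{-2}\rangle(x-z)^2\}.$$
Since $1/v_*=\min\{w^\top\mathcal Iw:w_1=1\}$, minimising over $z$ gives the formula for $v_*$. ∎

### A.2 Sums of local statistics

Let $\xi_i$ be a real function of $X_i$. By [A4], the correlation of $\xi_i$ and $\xi_j$ is at most $\rho\{\operatorname{dist}(i,j)\}$ in absolute value. Hence, over any set of claims,
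$$\operatorname{Var}\sum_i\xi_i\le C\sum_i\operatorname{Var}\xi_i.\tag{4}$$

Put $W_i(I)=\sum_k|Z_{ik}|1\{T_{ik}\in I\}$. Assumptions [CLM], [A2] and [A3] give
$$EW_i(I)+EW_i(I)^2\le C|I|,\tag{5}$$
$$E[W_i(I)^21\{W_i(I)>2\tau\}]\le|I|\{2\omega(|I|)+4\eta(\tau)\}.\tag{6}$$
To see (6), let $z^*$ be the largest summand of $W=W_i(I)$. The sum of cross products is at least $W(W-z^*)$. If $z^*\le W/2$, then $W^2$ is at most twice that sum. Otherwise $W^2\le4z^{*2}$, and $W>2\tau$ forces $z^*>\tau$.

**Lemma A.1.** *Assume [A4]. Let $\xi_i$ be a real function of $X_i$, and put $\zeta_i=\min(|\xi_i|,1)$. Suppose that $E\zeta_i^2\le C/n$ and that $E\zeta_i\zeta_j+E\zeta_iE\zeta_j\le\varepsilon_n/n$ for $i\ne j$, where $\varepsilon_n\to0$. Then for every $x$,*
$$Ee^{\mathrm ix\sum_j\xi_j}-\prod_jEe^{\mathrm ix\xi_j}\to0.$$

**Proof.** Covariances are taken without complex conjugation. By telescoping, the modulus of the difference is at most
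$$\sum_j\big|\operatorname{Cov}\big(e^{\mathrm ix\sum_{i<j}\xi_i}-1,\ e^{\mathrm ix\xi_j}-1\big)\big|.$$
For fixed $j$, list the indices $i<j$ as $i_1,i_2,\dots$ in order of nonincreasing distance from $j$. The first argument of the covariance equals
$$\sum_ke^{\mathrm ix(\xi_{i_1}+\dots+\xi_{i_{k-1}})}\big(e^{\mathrm ix\xi_{i_k}}-1\big).$$
The $k$th term has modulus at most $C\zeta_{i_k}$, where $C$ depends on $x$. It involves only claims $i<j$ at distance at least $r=\operatorname{dist}(i_k,j)$ from $j$. Its covariance with $e^{\mathrm ix\xi_j}-1$ is thus at most $C\rho(r)/n$ in modulus, by [A4]. By the moment assumption it is also at most $C\varepsilon_n/n$.

The total is bounded by $C\sum_r\nu(r)\min\{\rho(r),\varepsilon_n\}$. This tends to zero by dominated convergence. ∎

**Lemma A.2.** *Assume [A2]–[A4], [CLM] and [S]. Let $\phi_i:[0,1-u_i]\to\mathbb R^d$ be nonrandom, uniformly bounded and zero outside $I=[t-Ch,t+Ch]$. If*
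$$(nh)^{-1}\sum_i\int\phi_i(s)^\top V(s,u_i)\phi_i(s)\,ds\to\sigma^2,$$
*then $(nh)^{-1/2}\sum_i(X_i\phi_i-EX_i\phi_i)\to\mathcal N(0,\sigma^2)$ in distribution.*

**Proof.** Put $\xi_i=(nh)^{-1/2}X_i\phi_i$, so that $|\xi_i|\le C(nh)^{-1/2}W_i(I)$. By (5) and [A3],
$$E\xi_i^2\le C/n,\qquad(E|\xi_i|)^2\le Ch/n,\qquad E|\xi_i\xi_j|\le C\omega(|I|)/n\quad(i\ne j).$$
Lemma A.1 allows us to treat the $\xi_i$ as independent. Assumptions [A2] and [A3] with $i=j$ give $\sum_i\operatorname{Var}\xi_i\to\sigma^2$. Lindeberg's condition follows from (6) with $\tau$ a constant multiple of $(nh)^{1/2}$. ∎

### A.3 Estimation of the weighted distribution function

**Lemma A.3.** *Under [A1]–[A4] and [CLM],*
$$\sup_{t_0\le s\le t_1}|\hat F(s)-F(s)|=O_p(n^{-1/2}\log^3n).$$

**Proof.** Let $\delta=n^{-2/3}$ and $n(s)=\#\{i:u_i\le1-s\}$. On $[t_0,1-\delta]$, both $n(s)$ and $y(s)$ lie between $cn(1-s)$ and $Cn(1-s)$. The expected number of payments with delay above $1-\delta$ is $O(n\delta^2)=o(1)$. We may therefore stop the product defining $\hat F$ at $1-\delta$.

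*Step 1: the exposure.* We use the dyadic argument of Rademacher and Menshov. Relabel the $n(t_0)$ relevant claims by increasing accident date, which does not affect (4). Add empty streams up to a total of $2^b$, where $n\le2^b<2n$. Put
$$\Delta(k,s)=\sum_{i\le k}\{X_i^1[0,s]-EX_i^1[0,s]\}.$$

Let $k\le2^a\le2^b$, and let $s$ be a multiple of $2^{-b}$. The set $\{1,\dots,k\}\times(0,s]$ is a disjoint union of dyadic rectangles, with at most one of each of $(a+1)(b+1)$ shapes. The rectangles of one shape tile $\{1,\dots,2^a\}\times(0,1]$. By (4) and (5), their squared centred sums have total expectation at most $C2^a$. Between grid points, monotonicity adds an error of at most $Ck2^{-b}\le C$. Hence
$$E\max_{k\le2^a}\sup_s|\Delta(k,s)|\le C2^{a/2}\log^2n.$$
Dividing by $2^{a/2}$ and summing over $a$ gives
$$\Xi_n:=\max_kk^{-1/2}\sup_s|\Delta(k,s)|=O_p(\log^3n).\tag{7}$$
Since $Y(s)-y(s)=\Delta\{n(s),s\}$, we obtain
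$$|Y(s)/y(s)-1|\le C\,\Xi_n\{n(1-s)\}^{-1/2},\qquad t_0\le s\le1-\delta.$$
As $n\delta=n^{1/3}$, we have $Y\ge y/2$ on this range with probability tending to one.

*Step 2: linearisation.* On that event,
$$\int_{t_0}^{1-\delta}\Big|\frac1Y-\frac1y\Big|\,dN\le C\,\Xi_n\int_{t_0}^{1-\delta}\{n(1-s)\}^{-1/2}\frac{N(ds)}{y(s)}.$$
The last integral has mean $O(n^{-1/2})$, because $EN(ds)=\alpha y\,ds$.

Applying [A3] to ever finer partitions shows that, almost surely, no two nonzero payments share a delay. Therefore
$$E\sum_{t_0\le s\le1-\delta}\Big(\frac{N\{s\}}{y(s)}\Big)^2\le C\int_{t_0}^{1-\delta}\frac{n(s)}{y(s)^2}\,ds=O(n^{-1}\log n).$$
In particular, all jumps $N\{s\}/Y(s)$ in this range are at most $1/2$ with probability tending to one. Since $|\log(1-x)+x|\le x^2$ on $[0,1/2]$, uniformly for $s\in[t_0,t_1]$,
$$-\log\hat F(s)=\int_{[s,1-\delta]}\frac{dN}y+O_p(n^{-1/2}\log^3n).$$
The integral has mean $\int_s^{1-\delta}\alpha=-\log F(s)+O(\delta)$.

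*Step 3: the linear term.* On $[t_0,t_1]$, the function $1/y$ has supremum and total variation $O(1/n)$. Integration by parts and (7) show that the centred integral over $[s,t_1]$ is uniformly $O_p(n^{-1/2}\log^3n)$.

For the remaining part, put $\xi_i=\int_{(t_1,1-\delta]}y^{-1}dX_i^1$ and $d_i=\max(u_i,\delta)$. Only delays with $1-s\ge d_i$ contribute to $\xi_i$. Split them into the ranges $2^rd_i\le1-s<2^{r+1}d_i$. Minkowski's inequality and (5) give
$$(E\xi_i^2)^{1/2}\le C\sum_{r\ge0}\frac{(2^rd_i)^{1/2}}{n2^rd_i}\le\frac C{nd_i^{1/2}}.$$
By [A1], $\sum_id_i^{-1}=O(n\log n)$. So (4) yields $\operatorname{Var}\sum_i\xi_i=O(n^{-1}\log n)$. ∎

### A.4 Proofs of Propositions 3.1 and 4.1

By (4) and (5), $E|Y(s)-y(s)|\le Cn^{1/2}$. Now
$$\hat\alpha-\bar\alpha=\frac{N(I)-EN(I)-\bar\alpha\int_I(Y-y)}{\int_IY}.\tag{8}$$
The integral in the numerator is $O_p(hn^{1/2})=o_p\{(nh)^{1/2}\}$. The denominator is $nh\{F(t)\bar m+o_p(1)\}$. Lemma A.2 with $\phi_i=1_Ie_1$ has $\sigma^2=\bar m^2v$ and gives the limit for $\hat\alpha$.

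Write $\hat\lambda=1+S/A$. Then
$$\hat\lambda-\bar\lambda=\{S-ES-(\bar\lambda-1)(A-EA)\}/A.$$
Here $ES/(nh)\to f(t)\bar m$, $EA/n\to F(t)\bar m$ and $A-EA=O_p(n^{1/2})$. Apply Lemma A.2 with $\phi_i=1_{I_i}e_1$ for the claims in the sum. The limits of the centrings follow from these relations and the continuity of $\alpha$. This proves Proposition 3.1.

For Proposition 4.1, we have $\hat\Omega-\Omega=O_p(n^{1/2})$ and $b=O(n)$. The matrix $\Omega/n$ tends to $F(t)\bar m$ for $p=0$, and to $F(t)\bar m\operatorname{diag}\{1,\mu_2(K)\}$ for $p=1$. Since $\int K_h(s-t)N(ds)=O_p(n)$, Lemma A.3 gives
$$\hat b-b=\int\pi_sK_h(s-t)F(s)\,(N-EN)(ds)+O_p(n^{1/2}\log^3n).$$
The integral is $O_p\{(n/h)^{1/2}\}$ by (4) and (5). The remainder is of smaller order because $h\log^6n\to0$. From the identity
$$\hat\Omega^{-1}\hat b-\Omega^{-1}b=\hat\Omega^{-1}\{\hat b-b-(\hat\Omega-\Omega)\Omega^{-1}b\}$$
we obtain
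$$\hat f^{(p)}-\bar f^{(p)}=\frac{\int K_h(s-t)F(s)\,(N-EN)(ds)}{nF(t)\bar m}+o_p\{(nh)^{-1/2}\}.$$
Lemma A.2 gives the normal limit. The local linear fit reproduces linear functions exactly, so a second-order Taylor expansion of $f$ gives (2). ∎

### A.5 Proof of Proposition 3.2

We have $P(\hat\alpha=0)\ge(1-Ch)^n$. If $nh$ were bounded along a subsequence, this atom would be incompatible with a continuous limit law. So $nh\to\infty$.

Write $\int_IY=\sum_iZ_il_i$, where $l_i\le h$ is the length of $I\cap[T_i,1-U_i]$. By the law of large numbers, this sum lies between $cnh$ and $Cnh$ with probability tending to one. Also $EN(I)=O(nh)$. Thus $\hat\alpha=O_p(1)$, and $c_n$ is bounded. The independent, identically distributed variables
$$\xi_i=(nh)^{-1/2}Z_i(1\{T_i\in I\}-c_nl_i)$$
have sum $(nh)^{-1/2}(\hat\alpha-c_n)\int_IY$, which is tight.

Hence there is $x>0$ with $|Ee^{\mathrm ix\xi_1}|^{2n}\ge1/2$ for all large $n$. This implies
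$$nE\{1-\cos x(\xi_1-\xi_2)\}\le\log2.$$
The event $T_2>t_1$ has a fixed positive probability, and $\xi_2=0$ on it. Therefore $nE(1-\cos x\xi_1)\le C$.

Restrict this expectation to $T_1\in I$ and rescale $I$ to the unit interval. With $g$ the continuous density of $(T,U,Z)$, Fatou's lemma gives
$$\frac{x^2}{2p_0}\int_0^{\bar u(t)}\!\!\int_0^\infty z^2g(t,u,z)\,dz\,du\le C.\qquad∎$$

### A.6 Proof of Proposition 3.3

Let $\xi_i=(nh)^{-1/\gamma}X_i^1(I)$ and $\zeta_i=\min(\xi_i,1)$. By [H], $P(\xi_i>z)\le Cz^{-\gamma}/n$. Integrating the two tail bounds against $2z\,dz$ on $[0,1]$ gives $E\zeta_i^2\le C/n$ and
$$E\zeta_i\zeta_j\le E[\zeta_i^21\{\xi_j>0\}]+E[\zeta_j^21\{\xi_i>0\}]\le C\omega(h)/n.$$
By [CLM], $(E\xi_i)^2\le Ch^2(nh)^{-2/\gamma}\le Ch/n$. So Lemma A.1 applies.

Moreover $\sum_i|Ee^{\mathrm ix\xi_i}-1|^2=O(h)$. Consequently
$$\sum_i\{\log Ee^{\mathrm ix\xi_i}-\mathrm ixE\xi_i\}=\int_0^\infty\mathrm ix(e^{\mathrm ixz}-1)\sum_iP(\xi_i>z)\,dz+o(1).$$
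The sum of probabilities is at most $Cz^{-\gamma}$ and tends to $z^{-\gamma}\int\beta\,dG$. By dominated convergence, $(nh)^{-1/\gamma}\{N(I)-EN(I)\}$ has the stated limit.

Finally, cap each summand of $Y(s)$ at $n^{1/\gamma}$. By (4) and [H], the capped sum has variance $O(n^{2/\gamma})$, and the excess has mean $O(n^{1/\gamma})$. Thus
$$\int_I(Y-y)=O_p(hn^{1/\gamma})=o_p\{(nh)^{1/\gamma}\},$$
and (8) completes the proof. ∎

### A.7 Proof of Proposition 5.1

Since $J=o(n^{1/2})$, Assumption [A1] shows that $n_j=|\mathcal B_j|$ lies between $cn/J$ and $Cn/J$. Put $\bar A_j=EA_j/n_j$ and $\bar M_j=EM_j/n_j$. By continuity, [A2], [A3] and (6), uniformly in $j$ and $i\in\mathcal B_j$,
$$\bar A_j=D(u_i)\Phi+o(1),\qquad\bar M_j=V(t,u_i)+o(1).\tag{9}$$
By (5), $E[|x_i|^41\{|x_i|\le\tau\}]\le C\tau^2h$. So (4) gives
$$\sum_jE\big(|A_j/n_j-\bar A_j|^2+|M_j/n_j-\bar M_j|^2\big)\le\frac{CJ^2\tau^2}{nh}\to0.$$

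The eigenvalues of the $\bar M_j$ are bounded away from zero and infinity. All inverses therefore exist with probability tending to one. With $\hat w_j=A_jM_j^{-1}$ and $w_j=\bar A_j\bar M_j^{-1}$, it follows that
$$\sum_j|\hat w_j-w_j|^2=o_p(1),\qquad\hat H/n\to\Phi\mathcal I\Phi\quad\text{in probability}.$$

Let $\Delta_j=S_j-A_j\theta$, so that $\hat\theta-\theta=\hat H^{-1}\sum_j\hat w_j\Delta_j$. Assumption [CLM] gives the exact identity
$$E\Delta_j=0.\tag{10}$$
Hence $\sum_jE|\Delta_j|^2\le Cn/h$ by (4) and (5). The Cauchy–Schwarz inequality yields
$$\sum_j(\hat w_j-w_j)\Delta_j=o_p\{(n/h)^{1/2}\}.$$
This step needs no independence between the weights and the $\Delta_j$. By (10) and (4),
$$\sum_jw_j\Delta_j=\sum_jw_j(S_j-ES_j)+O_p(n^{1/2}).$$

For $z\in\mathbb R^d$, apply Lemma A.2 with $\phi_i(s)=K\{(s-t)/h\}w_j^\top z$ for $i\in\mathcal B_j$. By (9), its variance is $R(K)z^\top\Phi\mathcal I\Phi z$. The Cramér–Wold device gives
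$$(nh)^{1/2}(\hat\theta-\theta)\to\mathcal N\{0,R(K)(\Phi\mathcal I\Phi)^{-1}\},$$
which contains (3). The statement on $\hat f_*$ follows from Lemma A.3. ∎

### A.8 Proof of Proposition 5.2

*Attainment.* Take any sequence $Q_n\in\mathcal P_n(B)$. In case (b), condition on the accident dates. Their density changes by a factor $1+o(1)$, so they still satisfy [A1] with the same $G$.

Under $Q_n$ the claims are independent. The expectation of any nonnegative function of one or two claims changes by a factor $1+o(1)$, uniformly. So the inequalities in [A2] and [A3] persist with other constants, and the densities $D\mathbf f$ and $V$ change by $o(1)$ uniformly. Identity (10) holds with $\theta(Q_n)$, because the means factorise.

The proofs of Lemma A.2 and of (3) use nothing else. Hence (3) holds under $Q_n$ with centring $\theta_1(Q_n)$. As the sequence was arbitrary, the supremum converges to $\ell_*$.

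*Reduction of the lower bound.* Fix $0<\varepsilon<1$ and a smooth, compactly supported function $L\ne0$ with $\int L=0$. Put $L_n(s)=L\{(s-t)/h\}$ and $a=\mathcal I^{-1}e_1$. Below we construct independent, centred, uniformly bounded variables $\psi_i$, with $r_n^2=\sum_iE\psi_i^2$, and laws $Q_b$ for $b\in\mathbb R$. They have three properties.

1. The likelihood ratio of the data under $Q_b$ is $\prod_i(1+b\psi_i/r_n)$, and $Q_b\in\mathcal P_n(C|b|)$ for large $n$.
2. Under $Q_b$, the vector $\mathbf f$ is replaced by $\mathbf f+b_naL_n$, where $r_nb_n\to b$.
3. For large $n$, the ratio $r_n^2/\{nhR(L)v_*\}$ lies in $[1-\varepsilon,1+\varepsilon]$.

The variables $\psi_i/r_n$ are uniformly small and have total variance one. Expanding the logarithm shows that the log likelihood ratio equals
$$b\sum_i\psi_i/r_n-b^2/2+o_p(1),$$
where the sum is asymptotically standard normal. Property 2 and $a_1=v_*$ give
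$$r_n\{\theta_1(Q_b)-\theta_1(Q_0)\}\to b\dot\theta,\qquad\dot\theta=\frac{v_*\int KL}{F(t)}.$$

The local asymptotic minimax theorem (Hájek 1972; van der Vaart and Wellner 1996, Theorem 3.11.5) applies under these two conditions. For any estimators and any loss $\ell'$ of the kind considered, it states that
$$\sup_{\mathcal H\subset\mathbb R\text{ finite}}\liminf_n\max_{b\in\mathcal H}E_{Q_b}\ell'[r_n\{\tilde\theta-\theta_1(Q_b)\}]\ge E\ell'\{\mathcal N(0,\dot\theta^2)\}.$$
Take $\ell'(x)=\ell[x\{(1+\varepsilon)R(L)v_*\}^{-1/2}]$. By property 3 and the monotonicity of $\ell$, the quantity in the proposition is at least the expectation of $\ell$ under a centred normal law with variance
$$\frac{v_*(\int KL)^2}{(1+\varepsilon)R(L)F(t)^2}.$$
Smooth, compactly supported functions with integral zero are dense in $L^2(\mathbb R)$. Letting $L\to K$ and $\varepsilon\to0$ gives the bound.

*Construction in case (a).* Put $\psi_i=0$ if $u_i>\bar u(t_0)$. For the other claims, fix a large $\Lambda$ and let
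$$\bar X_i=X_i1\{\|X_i\|\le\Lambda\},\qquad\psi_i(\phi)=\bar X_i\phi-E\bar X_i\phi.$$
Separating single payments from pairs gives $E[\psi_i(\phi)X_i(ds)]=(\Gamma_i\phi)(s)\,ds$, where
$$\Gamma_i\phi=\bar V_i\phi+\mathcal C_i\phi.$$
Here $\bar V_i$ is the density in [A2] computed for $\bar X_i$. The operator $\mathcal C_i$ is an integral operator whose kernel is bounded by $C$, by [A5].

Apply the last inequality of [A5] to indicator functions times unit vectors. Since the marks are nonnegative, this gives $|\bar V_i-V(\cdot,u_i)|\le C\eta(\Lambda)$ almost everywhere. Also, by [A5] and the Cauchy–Schwarz inequality,
$$\int\phi^\top\Gamma_i\phi=\operatorname{Cov}(X_i\phi,\bar X_i\phi)\ge\{c-C\eta(\Lambda)^{1/2}\}\|\phi\|_2^2.$$
For large $\Lambda$, the Lax–Milgram lemma shows that $\Gamma_i$ is invertible on $L^2$, with $\|\Gamma_i^{-1}\|\le C$.

On $[0,1-u_i]$, put
$$g_i=L_nD(u_i)a,\qquad\phi_i=\Gamma_i^{-1}g_i,\qquad\phi_i^0=\bar V_i^{-1}g_i.$$
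We have $\|\phi_i^0\|_1=O(h)$ and $\Gamma_i(\phi_i-\phi_i^0)=-\mathcal C_i\phi_i^0$. Hence $\|\phi_i-\phi_i^0\|_2=O(h)$, and so $\|\phi_i\|_1=O(h)$. The identity $\bar V_i(\phi_i-\phi_i^0)=-\mathcal C_i\phi_i$ then gives $\|\phi_i-\phi_i^0\|_\infty=O(h)$.

Thus $\psi_i=\psi_i(\phi_i)$ is bounded by $C\Lambda$. Tilting claim $i$ by $1+b\psi_i/r_n$ turns its mean density into exactly $D(u_i)(\mathbf f+br_n^{-1}aL_n)$. Further,
$$E\psi_i^2=\int g_i^\top\bar V_i^{-1}g_i+O(h^2).$$
With $V$ in place of $\bar V_i$, the sum of these integrals divided by $nh$ tends to $R(L)a^\top\mathcal Ia=R(L)v_*$. The replacement causes a relative error $O\{\eta(\Lambda)\}$. Properties 1–3 follow for large $\Lambda$.

*Construction in case (b).* Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,\Lambda]$ and zero beyond $\Lambda+1$. With $\mathbf Z=(Z,1)^\top$ and $D_0(u)=\operatorname{diag}\{m_2(u),1\}$, define
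$$\Sigma(s,u)=f_T(s)E[\mathbf Z\mathbf Z^\top\chi(Z)\mid T=s,U=u],$$
$$\psi=L_n(T)\chi(Z)\,\mathbf Z^\top\Sigma(T,U)^{-1}D_0(U)a.$$
By [V], the matrix $\Sigma$ is uniformly positive definite for large $\Lambda$. So $\psi$ is bounded and continuous, and
$$f_T(s)E[\mathbf Z\psi\mid T=s,U=u]=L_n(s)D_0(u)a.\tag{11}$$

Tilt the untruncated law by $1+b_n\psi$. By the second coordinate of (11), $(T,U)$ then has density $(f_T+b_na_2L_n)f_U$. This is a product of probability densities, because $\int L=0$. By the first coordinate, the conditional mean of $Z$ becomes
$$m_2(u)\,\frac{f(s)+b_na_1L_n(s)}{f_T(s)+b_na_2L_n(s)}.$$
The tilted law is therefore again a single-payment model, with $\mathbf f$ replaced by $\mathbf f+b_naL_n$.

Let $\bar\psi=E[\psi\mid T+U\le1]=O(h)$ and $\psi_i=\psi(T_i,U_i,Z_i)-\bar\psi$. An observed claim has likelihood ratio $(1+b_n\psi)/(1+b_n\bar\psi)$. This equals $1+b\psi_i/r_n$ if we choose $b_n=b/(r_n-b\bar\psi)$.

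Let $\Sigma_2$ be defined like $\Sigma$, with $\chi^2$ in place of $\chi$. Then
$$\frac{r_n^2}{nh}\to\frac{R(L)}{p_0}\int_0^{\bar u(t)}a^\top D_0\Sigma^{-1}\Sigma_2\Sigma^{-1}D_0a\;f_U(u)\,du,$$
where the matrices are evaluated at $(t,u)$. As $\Lambda\to\infty$, both $\Sigma$ and $\Sigma_2$ tend uniformly to $F_T(1-u)V(t,u)$. Since $D_0=F_T(1-u)D$ and $G(du)=f_U(u)F_T(1-u)\,du/p_0$, the limit tends to $R(L)a^\top\mathcal Ia=R(L)v_*$. Properties 1–3 again follow for large $\Lambda$. ∎

## References

Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications. *ESAIM: Probability and Statistics* 12, 154–172.

Bischofberger, S. M., Hiabu, M. and Isakson, A. (2019). Continuous chain-ladder with paid data. arXiv:1904.01199.

Bladt, M. and Christiansen, M. (2026). Payment process estimation in aggregated insurance models. arXiv:2606.31970.

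Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Annals of Statistics* 10, 1224–1233.

Engler, N. and Lindskog, F. (2023). Mack's estimator motivated by large exposure asymptotics in a compound Poisson setting. arXiv:2310.12056.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium* 1, 175–194.

Hiabu, M. (2017). On the relationship between classical chain ladder and granular reserving. *Scandinavian Actuarial Journal* 2017, 708–729.

Hiabu, M., Mammen, E., Martínez-Miranda, M. D. and Nielsen, J. P. (2016). In-sample forecasting with local linear survival densities. *Biometrika* 103, 843–859.

Mack, T. (1993). Distribution-free calculation of the standard error of chain ladder reserve estimates. *ASTIN Bulletin* 23, 213–225.

Mack, T. (1999). The standard error of chain ladder reserve estimates: recursive calculation and inclusion of a tail factor. *ASTIN Bulletin* 29, 361–366.

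Martínez-Miranda, M. D., Nielsen, J. P., Sperlich, S. and Verrall, R. J. (2013). Continuous chain ladder: reformulating and generalising a classical insurance problem. *Expert Systems with Applications* 40, 5588–5603.

Neumann, M. H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. *ESAIM: Probability and Statistics* 17, 120–134.

Pittarello, G., Hiabu, M. and Villegas, A. M. (2023). Replicating and extending chain-ladder via an age-period-cohort structure on the claim development in a run-off triangle. arXiv:2301.03858.

Pröhl, C. and Schmidt, K. D. (2005). Multivariate chain-ladder. *Dresdner Schriften zur Versicherungsmathematik*.

Renshaw, A. E. and Verrall, R. J. (1998). A stochastic model underlying the chain-ladder technique. *British Actuarial Journal* 4, 903–923.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM: Probability and Statistics* 1, 35–61.

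Schmidt, K. D. (2006). Optimal and additive loss reserving for dependent lines of business. *Casualty Actuarial Society Forum*, Fall 2006.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, M.-C. and Chiang, C.-T. (2002). Non-parametric methods for recurrent event data with informative and non-informative censorings. *Statistics in Medicine* 21, 445–456.

Wang, M.-C., Qin, J. and Chiang, C.-T. (2001). Analyzing recurrent event data with informative censoring. *Journal of the American Statistical Association* 96, 1057–1065.
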